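\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BC}{\mathbb{C}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\Span}{\operatorname{Span}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Rank}{\operatorname{rank}}
\newcommand*{\SQ}{\hfill\ensuremath{\square}}
\newcommand*{\QEDA}{\null\hfill\ensuremath{\triangle}}

\begin{document}
\begin{frontmatter}

\title{Exceptional Block Lengths and Sharp Horizons for Linear Systems with Charge-Balanced Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In neurostimulation, the injected current must sum to zero over every cycle, and short cycles are preferred. This paper determines how short the cycles can be, and how many are needed, for a controllable discrete-time linear system of dimension $n$ with no eigenvalue at $1$. We complete the known spectral test so that it covers every cycle length $h$, and we classify the sets of lengths at which controllability can be lost. If the state matrix is invertible, the shortest length that gives controllability is, in the worst case, exactly the least $H$ with $\varphi(1)+\dots+\varphi(H)>n$, where $\varphi$ is Euler's function. This number is asymptotic to $\pi\sqrt{n/3}$. For any state matrix and any length $h$ that gives controllability, $\lfloor n/h\rfloor+\lceil n/h\rceil$ cycles suffice, and this bound is attained for all $n$ and $h$. Finally, if the state matrix is invertible and one idle step may be inserted, $n$ cycles of length two suffice.
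\end{abstract}

\end{frontmatter}

\section{Introduction}

Implanted stimulators act on neural tissue through current pulses whose positive and negative phases cancel. This requirement, known as charge balance, protects both the tissue and the electrode \citep{merrill2005}. In a discrete-time model $x_{k+1}=Ax_k+Bu_k$ with $x_k\in\R^n$, it means that time is divided into blocks of $h$ steps and that the inputs of each block add up to zero.

Two numbers then describe a steering protocol. The block length $h$ is the time for which a net charge may persist, and the number of blocks $b$ sets the duration of the transfer. Both should be small. A test for one prescribed $h$ does not tell a designer how many lengths may fail before one succeeds, or how long the transfer will take. Our goal is to answer these two questions exactly in the worst case.

\textbf{Related work.}
The model is due to \citet{qin2025}. Their main theorem (Theorem~6) gives controllability when $(A,B)$ is controllable, $1\notin\sigma(A)$, and $A^h$ has distinct eigenvalues. They show that the first two conditions are necessary, choose $h$ through a least common multiple of orders of roots of unity, and test controllability over $n$ blocks.

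The strongest result we know is Theorem~7 of \citet{ruan2026}. It is a necessary and sufficient test for a prescribed $h$, under the assumption that $h$ exceeds the index of the zero eigenvalue of $A$. The obstruction it identifies is a regular $h$-gon of eigenvalues that share an input direction. Their Lemma~4 also implies that, under the two necessary conditions, every $h$ larger than the controllability index works. For a single input, this guarantees $h=n+1$.

Resonances between eigenvalues are familiar from sampled-data control \citep{kalman1963} and from intermittent Kalman filtering, where \citet{park2013} remove them by nonuniform sampling. Charge balance also turns out to act like the periodic loss of one input in every $h$. Systems with data losses are studied by \citet{jungers2018}, who test a loss pattern of period $h$ over $nh$ steps.

\textbf{Contribution.}
Let $(A,B)$ be controllable with $1\notin\sigma(A)$. Write $\nu$ for its controllability index and $d$ for the degree of the minimal polynomial of $A$.
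\begin{enumerate}
\item[(i)] We remove the assumption on $h$ from the test of \citet{ruan2026} (Theorem~\ref{thm:test}). Our main result then lists all sets of failing block lengths that occur for given $d$ and $\nu$ (Theorem~\ref{thm:main}).
\item[(ii)] We deduce the exact worst case of the shortest working length. For invertible $A$ it is $\min\{\nu+1,\Gamma(d)\}$, where $\Gamma$ is explicit and $\Gamma(d)\sim\pi\sqrt{d/3}$. For singular $A$ it can be $\nu+1$ (Corollary~\ref{cor:short}).
\item[(iii)] We find the exact worst-case number of blocks for all $d$, $\nu$ and $h$ (Theorem~\ref{thm:horizon} and Proposition~\ref{prop:sharp}). Whenever $h$ works, the transfer takes at most $2n+h-2$ steps, in place of $nh$.
\item[(iv)] We show that one idle step removes the obstructions caused by nonzero eigenvalues, and that no choice of block lengths up to $h$ does better (Theorem~\ref{thm:pause}).
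\end{enumerate}
The counting step in (i) is a form of a sieve inequality of C.~A.~Rogers \citep[Ch.~V]{halberstam1966}; see also \citet{kucheriaviy2026}. We include a proof of the form that we use.

\section{Problem Formulation}

We study the system
\begin{equation}\label{sys}
x_{k+1}=Ax_k+Bu_k,\qquad k=0,1,2,\dots,
\end{equation}
with $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. For a block length $h\ge2$, the inputs are \emph{charge-balanced} if
\begin{equation}\label{balance}
u_{ph}+u_{ph+1}+\dots+u_{ph+h-1}=0,\qquad p=0,1,\dots.
\end{equation}

\begin{defn}
The pair $(A,B)$ is \emph{$h$-controllable} if, for all $x_0,x_f\in\R^n$, there are $b\ge1$ and inputs satisfying \eqref{balance} such that $x_{bh}=x_f$. The pair is \emph{admissible} if it is controllable and $1\notin\sigma(A)$. The \emph{exceptional set} of an admissible pair is
\[
E(A,B)\coloneqq\{h\ge2:(A,B)\text{ is not $h$-controllable}\}.
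\]
\end{defn}

We write $\Span(M)$ for the column space of $M$, and set $\CK_0=\{0\}$ and $\CK_r=\Span[B\;AB\;\cdots\;A^{r-1}B]$. For a controllable pair we use the following integers:
\begin{itemize}
\item $\nu$, the least $r$ with $\CK_r=\R^n$;
\item $d$, the degree of the minimal polynomial of $A$;
\item $\nu_0$, the multiplicity of $0$ as a root of that polynomial.
\end{itemize}
Always $1\le\nu\le d\le n$, with $\nu=d=n$ when $m=1$. Let $\CS(d,\nu)$ be the class of admissible pairs, of any size, with the given $d$ and $\nu$.

The objectives are to find which exceptional sets occur in $\CS(d,\nu)$, and how many blocks an $h$-controllable member of this class can need. Section~\ref{sec:equal} treats both. Section~\ref{sec:pause} allows blocks of different lengths.

Two constructions will supply the extremal systems. For a real monic polynomial $f$ of degree $d$, let $C_f$ be the matrix of multiplication by $z$ on $\R[z]/(f)$ in the basis $e_i=z^i$, $0\le i<d$. For $1\le\nu\le d$, put
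\[
\Sigma(f,\nu)\coloneqq\big(C_f,\,[e_0\;e_1\;\cdots\;e_{d-\nu}]\big).
\]
This pair has minimal polynomial $f$ and controllability index $\nu$. It has a single input when $\nu=d$. The \emph{direct sum} of several pairs is formed by placing both the state matrices and the input matrices block-diagonally. Its minimal polynomial is the least common multiple of those of the summands, and its controllability index is the largest of theirs. It is $h$-controllable exactly when all the summands are.

\section{Blocks of equal length}\label{sec:equal}

Following \citet{qin2025}, let $U_p$ stack the inputs of block $p$. Write $U_p=Qw_p$, where the columns of $Q$ form an orthonormal basis of the blocks with zero sum. With $S=[A^{h-1}B\;\cdots\;AB\;B]$, the boundary states obey
\[
x_{(p+1)h}=\bar Ax_{ph}+\bar Bw_p,\qquad \bar A=A^h,\quad \bar B=SQ .
\]
Let $\CV_b$ be the space of states reachable from the origin in $b$ blocks. Then $h$-controllability is equivalent to $\CV_n=\R^n$.

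The zero-sum blocks are spanned by those that have $v$ and $-v$ in two adjacent positions and zeros elsewhere. The matrix $S$ maps these to the vectors $(A-I)A^kBv$ with $0\le k\le h-2$. Hence
\begin{equation}\label{oneblock}
\Span(\bar B)=(A-I)\CK_{h-1},
\end{equation}
which is Lemma~4 of \citet{ruan2026}. It follows that $\CV_b=(A-I)\CW_b$, where
\begin{equation}\label{W}
\CW_b\coloneqq\sum_{p=0}^{b-1}A^{ph}\CK_{h-1}
=\sum_{\substack{0\le k<bh\\ k\not\equiv-1}}\Span(A^kB).
\end{equation}
Congruences are modulo $h$ unless stated otherwise. By \eqref{W}, an $h$-controllable pair is admissible, and an admissible pair is $h$-controllable for every $h>\nu$.

For $\xi\in\BC^n$, we call the sequence of rows $y_k=\xi^\top A^kB$, $k\ge0$, the \emph{response} of $\xi$. If $(A,B)$ is controllable and $\xi\ne0$, then one of $y_0,\dots,y_{\nu-1}$ is nonzero.

\subsection{Reachability and minimum-energy control}

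The spaces $\CV_b$ increase with $b$ and are constant from $b=n$ on. In fact they become constant much earlier. For $h>\nu$, set $\beta(d,\nu,h)=1$. For $h\le\nu$, set
\begin{equation}\label{beta}
\beta(d,\nu,h)=\min\Big\{\Big\lfloor\frac dh\Big\rfloor+\Big\lceil\frac\nu h\Big\rceil,\;
\Big\lceil\frac dh\Big\rceil+\Big\lfloor\frac\nu h\Big\rfloor\Big\}.
\end{equation}

\begin{thm}[Horizon]\label{thm:horizon}
Let $(A,B)$ be controllable, $h\ge2$, and $\beta=\beta(d,\nu,h)$. Then $\CV_b=\CV_\beta$ for all $b\ge\beta$. Moreover,
\[
\beta\le\lfloor n/h\rfloor+\lceil n/h\rceil,\qquad \beta h\le d+\nu+h-2 .
\]
\end{thm}

\begin{pf}
If $h>\nu$, then $\CW_1=\R^n$ and all the claims are clear. Let $h\le\nu$. Then $\beta=\lfloor d/h\rfloor+\lfloor\nu/h\rfloor+\varepsilon$, where $\varepsilon=1$ if $h$ divides neither $d$ nor $\nu$, and $\varepsilon=0$ otherwise. This and \eqref{beta} give the two inequalities.

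Suppose that some $\xi$ annihilates $\CW_\beta$ but not every $\CW_b$, and let $(y_k)$ be its response. Let $t$ be the least index with $t\not\equiv-1$ and $y_t\neq0$. Then $t\ge\beta h\ge d$, and
\begin{equation}\label{early}
y_k=0\quad\text{for all } k<t \text{ with } k\not\equiv-1 .
\end{equation}
Split the minimal polynomial $f$ of $A$ according to the residues of the exponents:
\[
f(z)=\sum_{r=0}^{h-1}z^rg_r(z^h).
\]
Let $s\in\{0,\dots,h-1\}$ be the residue of $d$. The polynomial $g_s(z^h)$ is monic of degree $d-s$. For $r\ne s$, the polynomial $g_r(z^h)$ is zero or has degree less than $d-r$. Define
\[
y^{(r)}_j\coloneqq\xi^\top g_r(A^h)A^jB .
\]
For each $r$, this is the response of the vector $g_r(A^h)^\top\xi$. The term $y_j^{(r)}$ is a linear combination of those $y_k$ with $k\equiv j$ and $j\le k\le j+d-r$. Since $f(A)=0$,
\begin{equation}\label{split}
\sum_{r=0}^{h-1}y^{(r)}_{i+r}=0\qquad\text{for all } i\ge0 .
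\end{equation}

We first claim that
\begin{equation}\label{zeros}
y^{(r)}_j=0\qquad\text{for } 0\le j<t-d+r .
\end{equation}
If $j\not\equiv-1$, this follows from \eqref{early}. If $j\equiv-1$, then $j\ge h-1\ge r$, so we may use \eqref{split} with $i=j-r$. Each term with $r'\neq r$ has index $i+r'\not\equiv-1$ and $i+r'<t-d+r'$. It vanishes by the first case, and \eqref{zeros} follows.

Now consider \eqref{split} with $i=t-d$. Let $r^*\in\{0,\dots,h-1\}$ satisfy $t-d+r^*\equiv-1$. Then $r^*\ne s$, because $t-d+s\equiv t$. By \eqref{early} and the degrees of the $g_r$, the term with $r=s$ equals $y_t$, and the terms with $r\notin\{s,r^*\}$ vanish. Therefore
\[
y^{(s)}_{t-d+s}=y_t\ne0,\qquad y^{(r^*)}_{t-d+r^*}=-y_t\ne0 .
\]
By \eqref{zeros}, these are the first nonzero terms of two responses, so both indices are less than $\nu$. The first gives
\[
t<h\lfloor d/h\rfloor+\nu .
\]
For the second, $t-d+r^*+1$ is a multiple of $h$ that does not exceed $\nu$, so
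\[
t<d+h\lfloor\nu/h\rfloor .
\]
Together these give $t<\beta h$, a contradiction. Hence $\CW_b=\CW_\beta$, and so $\CV_b=\CV_\beta$, for all $b\ge\beta$. \SQ
\end{pf}

The size of the bound is reminiscent of the fact that a linear recurrent sequence of order $n$ is determined by $2n$ terms \citep{massey1969}. We show in Section~\ref{sec:sharp} that $\beta$ cannot be lowered for any $d$, $\nu$ and $h$.

The Gramian $G_{h,b}=\sum_{p=0}^{b-1}\bar A^p\bar B\bar B^\top(\bar A^\top)^p$ has column space $\CV_b$. This gives the following consequence.

\begin{cor}
A controllable pair is $h$-controllable if and only if $G_{h,\beta}$ is invertible. In that case the minimum-energy law of \citet{qin2025},
\[
U_p=Q\bar B^\top(\bar A^\top)^{b-1-p}G_{h,b}^{-1}(x_f-\bar A^bx_0),
\]
is defined and steers $x_0$ to $x_f$ for every $b\ge\beta$.
\end{cor}

\subsection{Controllability}

The effect of the zero eigenvalue is measured by one integer. For a controllable pair, define
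\[
\kappa\coloneqq\min\{r\ge0:\ \CK_r+\Span(A^{r+1})=\R^n\}.
\]

\begin{lem}\label{lem:kappa}
Let $(A,B)$ be controllable. Then
\begin{enumerate}
\item[(i)] $\CK_{j-1}+\Span(A^j)=\R^n$ if and only if $j>\kappa$, for $j\ge1$;
\item[(ii)] $\kappa\le\min\{\nu,\nu_0\}$, and $\kappa=0$ exactly when $A$ is invertible;
\item[(iii)] $\kappa=\nu_0$ if $m=1$.
\end{enumerate}
\end{lem}

\begin{pf}
Put $X_r=\CK_r+\Span(A^{r+1})$. Then $X_{r+1}=AX_r+\Span(B)$. Controllability gives $\Span(A)+\Span(B)=\R^n$, so $X_r=\R^n$ implies $X_{r+1}=\R^n$. This proves (i).

Clearly $X_\nu=\R^n$ and $X_0=\Span(A)$. Since $\Span(A^{\nu_0+1})=\Span(A^{\nu_0})$, the space $X_{\nu_0}$ contains the columns of every $A^kB$. This proves (ii).

If $r<\nu_0$, then $\Rank(A^{r+1})\le n-r-1$. For $m=1$ this gives $\dim X_r\le n-1$, which proves (iii). \SQ
\end{pf}

By an \emph{$h$-gon} we mean a set $\{\lambda\in\BC:\lambda^h=\mu\}$ with $\mu\ne0$. As in \citet{ruan2026}, let
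\[
\CB_\lambda\coloneqq\{\xi^\top B:\ \xi\in\BC^n,\ \xi^\top A=\lambda\xi^\top\},
\]
so that $\CB_\lambda=\{0\}$ for $\lambda\notin\sigma(A)$. We call an $h$-gon $P$ \emph{resonant} if $\bigcap_{\lambda\in P}\CB_\lambda\ne\{0\}$. A resonant $h$-gon lies in $\sigma(A)$. For a controllable pair with $m=1$, every $h$-gon in $\sigma(A)$ is resonant.

\begin{thm}[Test for every length]\label{thm:test}
For $h\ge2$, the pair $(A,B)$ is $h$-controllable if and only if
\begin{enumerate}
\item[(i)] it is admissible,
\item[(ii)] $h>\kappa$, and
\item[(iii)] there is no resonant $h$-gon.
\end{enumerate}
\end{thm}

For $h>\nu_0$, condition (ii) is automatic and this is Theorem~7 of \citet{ruan2026}. The treatment of nonzero eigenvalues below follows theirs.

\begin{pf}
Condition (i) is necessary, so assume it. By \eqref{W}, $h$-controllability is then controllability of $(A^h,[B\;\cdots\;A^{h-2}B])$. By the Popov--Belevitch--Hautus (PBH) test \citep{kailath1980}, it fails exactly when some $\mu\in\BC$ and $\xi\ne0$ satisfy
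\begin{equation}\label{pbh}
\xi^\top A^h=\mu\xi^\top,\qquad \xi^\top A^kB=0\quad(0\le k\le h-2).
\end{equation}
For $\mu=0$, Lemma~\ref{lem:kappa} shows that such a $\xi$ exists if and only if $h\le\kappa$.

Let $\mu\ne0$, and let $P$ be the corresponding $h$-gon. Since $z^h-\mu$ has simple roots, the solutions of the first equation in \eqref{pbh} are the direct sums $\xi=\sum_{\lambda\in P}\xi_\lambda$ with $\xi_\lambda^\top A=\lambda\xi_\lambda^\top$. The remaining equations read
\[
\sum_{\lambda\in P}\lambda^k\,\xi_\lambda^\top B=0,\qquad 0\le k\le h-2 .
\]
This Vandermonde system has rank $h-1$, and its kernel is spanned by $(\lambda)_{\lambda\in P}$. So the equations hold exactly when $\xi_\lambda^\top B=\lambda c$ for one row $c$ and all $\lambda\in P$. By the PBH test for $(A,B)$, we have $c=0$ if and only if $\xi=0$. Thus \eqref{pbh} has a nonzero solution if and only if $P$ is resonant. \SQ
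\end{pf}

\begin{exmp}
Let $A=C_{z^n}$ be a delay line with $n\ge2$, so that $\nu_0=n$. With $B=e_0$ we have $\kappa=n$, and every $h\le n$ fails. With $B=[e_0\;e_1]$ we have $\kappa=1$, and every $h\ge2$ works. In both cases the earlier test applies only to $h>n$. \QEDA
\end{exmp}

Each exceptional length above $\kappa$ needs a polygon of eigenvalues, but different polygons may share vertices. The main theorem accounts for this sharing exactly. A set $D$ of positive integers, possibly empty, is \emph{divisor-closed} if it contains all positive divisors of its elements. We write $\varphi$ for Euler's function.

\begin{thm}[Exceptional sets]\label{thm:main}
Let $1\le\nu\le d$. A set $E$ is the exceptional set of some pair in $\CS(d,\nu)$ if and only if
\begin{equation}\label{form}
E=\big(\{1,\dots,r\}\cup D\big)\setminus\{1\}
\end{equation}
for an integer $0\le r\le\nu$ and a divisor-closed set $D\subseteq\{1,\dots,\nu\}$ such that
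\begin{equation}\label{budget}
r+\sum_{k\in D}\varphi(k)\le d .
\end{equation}
For a given pair one may take $r=\kappa$. The sets that occur with invertible $A$ are exactly those obtained with $r=0$. If $\nu=d$, all these sets are realized with $n=d$ and $m=1$.
\end{thm}

The proof rests on two facts about polygons. The first is the inequality of Rogers.

\begin{lem}\label{lem:rogers}
Let $D$ be a finite set of positive integers, and let $P_k$ be a $k$-gon for each $k\in D$. Then $Z=\bigcup_{k\in D}P_k$ has at least $\sum_{k\in D}\varphi(k)$ points.
\end{lem}

\begin{pf}
Let $L$ be a common multiple of the elements of $D$, and let $\Omega$ be the group of $L$-th roots of unity. Each $P_k$ lies in a coset of $\Omega$ in $\BC\setminus\{0\}$. Divide the points of each coset by a fixed element of that coset. This maps $k$-gons to $k$-gons and does not increase $|Z|$. So we may assume that $Z\subseteq\Omega$.

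Write $L=\prod_pp^{\alpha_p}$. For $0\le a<L$, let $a_p$ be the least nonnegative residue of $a$ modulo $p^{\alpha_p}$. Let $\ell_p(a)$ be the least $\ell\ge0$ with $a_p<p^\ell$, and put $k(a)=\prod_pp^{\ell_p(a)}$. By the Chinese remainder theorem, each divisor $k$ of $L$ equals $k(a)$ for exactly $\varphi(k)$ values of $a$. Thus the set $T=\{a:k(a)\in D\}$ has $\sum_{k\in D}\varphi(k)$ elements.

Consider the matrix
\[
M_{a,a'}=\sum_{\lambda\in P_{k(a)}}\lambda^{-a}\lambda^{a'},\qquad a,a'\in T .
\]
It is the product of a $|T|\times|Z|$ matrix and a $|Z|\times|T|$ matrix, so $\Rank(M)\le|Z|$. Its diagonal entries are $k(a)\neq0$.

If $M_{a,a'}\ne0$, then $k(a)$ divides $a'-a$. For each $p$, the numbers $a'_p$ and $a_p$ then agree modulo $p^{\ell_p(a)}$, and $a_p<p^{\ell_p(a)}$ forces $a'_p\ge a_p$. If also $a'\ne a$, one of these inequalities is strict. Ordering $T$ by $\sum_pa_p$ therefore makes $M$ triangular. Hence $|T|=\Rank(M)\le|Z|$. \SQ
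\end{pf}

\begin{lem}\label{lem:order}
An $h$-gon that consists of roots of unity contains a point whose order is a multiple of $h$.
\end{lem}

\begin{pf}
Its points are $\exp\big(2\pi\mathrm{i}\,(a+jq)/(hq)\big)$, $j\in\mathbb{Z}$, for some coprime integers $a$ and $q\ge1$. Let $j$ be the product of the primes that divide $h$ but not $a$. Each prime factor of $h$ then divides exactly one of $a$ and $jq$. So $a+jq$ is coprime to $h$, and the reduced denominator of $(a+jq)/(hq)$ is a multiple of $h$. \SQ
\end{pf}

\emph{Proof of Theorem~\ref{thm:main}.}
For necessity, take $(A,B)\in\CS(d,\nu)$. Let $r=\kappa$, and let $D$ be the set of all $k\ge1$ for which a resonant $k$-gon exists. Theorem~\ref{thm:test} gives \eqref{form}. If $j$ divides $k$, every $k$-gon contains a $j$-gon, so $D$ is divisor-closed. No length above $\nu$ is exceptional, so $D\subseteq\{1,\dots,\nu\}$.

By Lemma~\ref{lem:rogers}, $A$ has at least $\sum_{k\in D}\varphi(k)$ distinct nonzero eigenvalues. Hence
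\[
d\ge\nu_0+\sum_{k\in D}\varphi(k).
\]
Lemma~\ref{lem:kappa} now gives \eqref{budget} and $r\le\nu$, with $r=0$ for invertible $A$.

For sufficiency, let $r$ and $D$ be given. Let $\Lambda$ be the set of roots of unity whose order lies in $D$. It has $\sum_{k\in D}\varphi(k)$ elements and is closed under conjugation. By \eqref{budget},
\[
f(z)=z^r\Big(z-\frac13\Big)^{d-r-|\Lambda|}\prod_{\zeta\in\Lambda}\Big(z-\frac\zeta2\Big)
\]
is a real monic polynomial of degree $d$, and $f(1)\ne0$. Let $(A,B)$ be the direct sum of
\begin{itemize}
\item the pair $\Sigma(f,\nu)$,
\item the pair $\Sigma(z^r,r)$, if $r\ge1$, and
\item the pairs $\Sigma(z^k-2^{-k},k)$ for $k\in D$.
\end{itemize}
Since $D$ is divisor-closed, all these polynomials divide $f$. All the controllability indices are at most $\nu$, and the first equals $\nu$. Hence $(A,B)\in\CS(d,\nu)$, and $A$ is invertible if $r=0$.

By Theorem~\ref{thm:test} and Lemma~\ref{lem:kappa}(iii), the lengths $2,\dots,r$ are exceptional for $\Sigma(z^r,r)$. Each $k\in D\setminus\{1\}$ is exceptional for $\Sigma(z^k-2^{-k},k)$. All these lengths are therefore exceptional for $(A,B)$.

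Conversely, let $h$ be exceptional with $h>r$. Since $\kappa\le\nu_0=r$, the roots of $f$ contain an $h$-gon. As $h\ge2$, it must lie in $\frac12\Lambda$. By Lemma~\ref{lem:order}, $h$ divides an element of $D$, so $h\in D$. This proves \eqref{form}.

If $\nu=d$, the single-input pair $\Sigma(f,d)$ is enough by itself. For this pair $\kappa=r$, and every polygon among the roots of $f$ is resonant, so the same argument applies. \SQ

Let $h_{\min}$ be the least $h\ge2$ for which an admissible pair is $h$-controllable. Define
\[
\Gamma(d)\coloneqq\min\{H\ge1:\ \varphi(1)+\dots+\varphi(H)>d\}.
\]
Since $\sum_{k\le H}\varphi(k)\sim3H^2/\pi^2$ \citep[Thm.~330]{hardy2008}, we have $\Gamma(d)\sim\pi\sqrt{d/3}$.

\begin{cor}[Shortest blocks]\label{cor:short}
Let $1\le\nu\le d$.
\begin{enumerate}
\item[(i)] The maximum of $h_{\min}$ over the pairs in $\CS(d,\nu)$ with invertible $A$ is $\min\{\nu+1,\Gamma(d)\}$. The maximum over all admissible pairs of dimension $n$ with invertible $A$ is $\Gamma(n)$.
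\item[(ii)] Every pair in $\CS(d,\nu)$ satisfies $\kappa<h_{\min}\le\kappa+\Gamma(d)$. The maximum of $h_{\min}$ over $\CS(d,\nu)$ is $\nu+1$.
\end{enumerate}
\end{cor}

\begin{pf}
(i) Let $A$ be invertible and $h_{\min}\ge3$. Then $D\supseteq\{1,\dots,h_{\min}-1\}$ in Theorem~\ref{thm:main}, so $h_{\min}\le\nu+1$ and $h_{\min}\le\Gamma(d)$. Both bounds also hold when $h_{\min}=2$. For $H=\min\{\nu+1,\Gamma(d)\}$, the choice $r=0$, $D=\{1,\dots,H-1\}$ is allowed and gives $h_{\min}=H$. For the second statement, note that $\Gamma$ is nondecreasing, that $\Gamma(n)\le n+1$, and that $d=\nu=n$ is realized in dimension $n$.

(ii) The lower bound is part of Theorem~\ref{thm:test}, and the upper bound for $\kappa=0$ follows from (i). Let $\kappa\ge1$, and suppose that $\kappa+1,\dots,\kappa+\Gamma(d)$ are all exceptional. Then they all lie in $D$. Every $k\le\Gamma(d)$ divides one of these consecutive integers, so $D\supseteq\{1,\dots,\Gamma(d)\}$. This contradicts \eqref{budget}. Finally, $h_{\min}\le\nu+1$ always holds, and the choice $r=\nu$, $D=\emptyset$ attains it. \SQ
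\end{pf}

Combining (i) with Theorem~\ref{thm:horizon}, every admissible system with invertible $A$ can be steered between any two states in at most $2n+\Gamma(n)-2$ steps, using blocks of length at most $\Gamma(n)$. Exact discretizations of continuous-time linear models always have invertible $A$.

\begin{exmp}
Let $(A,B)=\Sigma(f,6)$, where $f$ has the simple roots $\pm\frac12$, $\pm\frac{\mathrm i}2$ and $\frac12e^{\pm2\pi\mathrm i/3}$. These six points contain a $2$-gon, a $3$-gon and a $4$-gon. Thus $E(A,B)=\{2,3,4\}$ and $h_{\min}=5=\Gamma(6)$. No admissible system with invertible $A$ and $n\le5$ fails at all three lengths.

For larger systems, $\Gamma(100)=18$ and $\Gamma(1000)=58$. If $n=100$, $A$ is invertible and $h=18$ works, then $11$ blocks, or $198$ steps, suffice. The horizon $nh$ would be $1800$ steps. \QEDA
\end{exmp}

Theorem~\ref{thm:main} also bounds the total number of exceptional lengths.

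\begin{cor}
Over admissible pairs of dimension $n$ with invertible $A$, the maximum of $|E(A,B)|$ is asymptotic to $\sqrt{2cn}$, where $c=\zeta(2)\zeta(3)/\zeta(6)\approx1.94$ and $\zeta$ is the Riemann zeta function.
\end{cor}

\begin{pf}
List the positive integers as $k_1,k_2,\dots$ by increasing value of $\varphi$, breaking ties by size. If $j$ divides $k$, then $\varphi(j)\le\varphi(k)$, so the initial segments of this list are divisor-closed. For a divisor-closed $D$, the inequality $\sum_{k\in D}\varphi(k)\le n$ implies $D\subseteq\{1,\dots,n\}$, because $k=\sum_{j\mid k}\varphi(j)$. By Theorem~\ref{thm:main}, the maximum is therefore $t-1$, where $t$ is the largest integer with $\sum_{i\le t}\varphi(k_i)\le n$.

The number of $k$ with $\varphi(k)\le x$ is asymptotic to $cx$ \citep{bateman1972}. Hence $\varphi(k_i)\sim i/c$, the sum is asymptotic to $t^2/(2c)$, and $t\sim\sqrt{2cn}$. \SQ
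\end{pf}

\begin{rem}
The square-root bound relies on the freedom to vary the input from block to block. If one block $Qw$ is repeated $b$ times, then $x_{bh}=\bar A^bx_0+(\sum_{p<b}\bar A^p)\bar Bw$. By \eqref{oneblock}, the map $w\mapsto x_{bh}$ can be onto only if $h\ge\nu+1$.
\end{rem}

\subsection{Sharpness of the horizon}\label{sec:sharp}

With Theorem~\ref{thm:test} available, we can construct systems that use the whole horizon of Theorem~\ref{thm:horizon}.

\begin{prop}\label{prop:sharp}
Let $1\le\nu\le d$, $h\ge2$ and $\beta=\beta(d,\nu,h)$. There is an $h$-controllable pair in $\CS(d,\nu)$, with invertible $A$, such that $\CV_{\beta-1}\ne\R^n$. If $\nu=d$, it can be chosen with $n=d$ and $m=1$.
\end{prop}

Since $\beta(n,n,h)=\lfloor n/h\rfloor+\lceil n/h\rceil$, this is the exact worst-case number of blocks in dimension $n$.

\begin{pf}
For $h>\nu$, take $\Sigma((z-3)^d,\nu)$ and note that $\CV_0=\{0\}$. Let $h\le\nu$. Write $\ell=\lfloor d/h\rfloor$, $a=\lfloor\nu/h\rfloor$ and $\beta=\ell+a+\varepsilon$, with $\varepsilon\in\{0,1\}$ as in the proof of Theorem~\ref{thm:horizon}. Put
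\[
d'=h\ell+\varepsilon\le d,\qquad \nu'=ha+\varepsilon\le\nu,
\]
so that $2\le h\le\nu'\le d'$. Let $q(z)=z^{d'}-z-1$, and define
\[
A'=C_q^\top,\qquad B'=[e_{\nu'-1}\;\;e_{\nu'-1+h}\;\cdots\;e_{d'-1}].
\]

We have $A'e_i=e_{i-1}$ for $i\ge2$, and $A'e_1=e_0+e_{d'-1}$. Applying $A'$ at most $\nu'-1$ times to the columns of $B'$ therefore yields $e_1,\dots,e_{d'-1}$ and $e_0+e_{d'-1}$. So $(A',B')$ is controllable with index at most $\nu'$.

The response of $e_\varepsilon$ is $y_k=(C_q^ke_\varepsilon)^\top B'$. For $k<h\ell$ we have $C_q^ke_\varepsilon=e_{k+\varepsilon}$, which can be a column of $B'$ only if $k\equiv-1$. For $k=h\ell+j$ with $0\le j\le\nu'-3$, we have $C_q^ke_\varepsilon=e_j+e_{j+1}$, which is orthogonal to all columns of $B'$. Thus
\[
y_k=0\quad\text{if } k\not\equiv-1\text{ and } k\le h(\ell+a)+\varepsilon-3 .
\]
The largest exponent that occurs in $\CW_{\beta-1}$ is $h(\ell+a+\varepsilon-1)-2$. For both values of $\varepsilon$, it is at most $h(\ell+a)+\varepsilon-3$. Hence $e_\varepsilon$ annihilates the space $\CW_{\beta-1}$ of $(A',B')$.

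Let $f(z)=q(z)(z-3)^{d-d'}$, and let $(A,B)$ be the direct sum of $(A',B')$ and $\Sigma(f,\nu)$. Since $f(0)\neq0$ and $f(1)\ne0$, this pair lies in $\CS(d,\nu)$ and $A$ is invertible. Its space $\CW_{\beta-1}$ is proper, because that of the first summand is.

It remains to check $h$-controllability. The roots of $q$ have modulus less than $2$, so an $h$-gon $\{z^h=\mu\}$ in $\sigma(A)$ would consist of roots of $q$. On this $h$-gon, $q$ agrees with $\mu^\ell z^\varepsilon-z-1$. That is a nonzero polynomial of degree at most one, and it cannot have $h\ge2$ roots. By Theorem~\ref{thm:test}, $(A,B)$ is $h$-controllable.

If $\nu=d$, then $\nu'=d'$. In this case $(A',B')$ is a controllable single-input pair with characteristic polynomial $q$, so it is similar to $\Sigma(q,d')$. Reduction modulo $q$ maps the state space of $\Sigma(f,d)$ onto that of $\Sigma(q,d')$, and maps $\CW_{\beta-1}$ onto $\CW_{\beta-1}$. So the single-input pair $\Sigma(f,d)$ already has the required properties. \SQ
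\end{pf}

\section{Blocks with a pause}\label{sec:pause}

The polygon obstruction comes from the exact periodicity of the block boundaries. We now relax \eqref{balance}. A \emph{schedule} is a finite list of block lengths $h_1,\dots,h_b\ge1$, numbered backwards from the final block, and the inputs must sum to zero on each block. A block of length one is thus an idle step. A schedule is \emph{steering} if it allows every $x_0$ to be driven to every $x_f$ at its end.

By \eqref{oneblock}, a schedule is steering for an admissible pair if and only if
\begin{equation}\label{schedule}
\sum_{j=1}^bA^{h_1+\dots+h_{j-1}}\,\CK_{h_j-1}=\R^n .
\end{equation}
Irregular timing is a known remedy for eigenvalue resonances \citep{park2013}. Here a single irregularity is enough.

\begin{thm}\label{thm:pause}
For an admissible pair and $h\ge2$, the following are equivalent:
\begin{enumerate}
\item[(i)] some schedule with all lengths at most $h$ is steering;
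\item[(ii)] $h>\kappa$;
\item[(iii)] some schedule made of $n$ blocks of length $h$ and at most one idle step is steering.
\end{enumerate}
\end{thm}

\begin{pf}
Clearly (iii) implies (i). The left side of \eqref{schedule} lies in $\CK_{h_1-1}+\Span(A^{h_1})$. So (i) and Lemma~\ref{lem:kappa} give $\kappa<h_1\le h$, which is (ii).

Assume (ii). Let $\CW=\CW_n$ and $w=\dim\CW$. The space $\CW$ is invariant under $A^h$, and $\CW_w=\CW$. If $w=n$, no idle step is needed. Otherwise, apply $n-w$ blocks, then an idle step, and then $w$ blocks. The left side of \eqref{schedule} becomes
\[
X=\CW+A^{wh+1}\CW_{n-w}.
\]
The quotient $\R^n/\CW$ has dimension $n-w$. The Cayley--Hamilton theorem for the map induced on it by $A^h$ shows that $X=\CW+A^{wh+1}\CW$.

Suppose that some $\xi\ne0$ annihilates $X$. Its response vanishes at all $k\not\equiv-1$, and also at all $k>wh$ with $k\not\equiv0$. Since $h\ge2$, it vanishes at all $k>wh$. Let $t$ be the last index with $y_t\ne0$. Then $t\equiv-1$, so $t\ge h-1$.

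Put $\psi^\top=\xi^\top A^{t-h+1}$. The response of $\psi$ is $y_{t-h+1},y_{t-h+2},\dots$, and its only nonzero term is the one with index $h-1$. Hence $\psi\ne0$ and $\psi$ annihilates $\CK_{h-1}$. Also $\psi^\top A^h$ has zero response, so $\psi^\top A^h=0$. By Lemma~\ref{lem:kappa}, this contradicts $h>\kappa$. Therefore $X=\R^n$. \SQ
\end{pf}

Thus the least possible maximal block length of a steering schedule is $\max\{2,\kappa+1\}$. In particular, every admissible system with invertible $A$ can be steered by $n$ biphasic pulses $(v,-v)$ and at most one idle step. For $m=1$, each pulse contributes at most one dimension to \eqref{schedule}, so fewer than $n$ pulses never suffice.

\begin{exmp}
Let $A=\operatorname{diag}(\frac12,-\frac12)$ and $B=[1\;\,1]^\top$. Since $A^2=\frac14I$, an uninterrupted train of biphasic pulses reaches only a line from the origin. For the schedule $(2,1,2)$, the left side of \eqref{schedule} is $\Span[B\;\,A^3B]=\R^2$. \QEDA
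\end{exmp}

\section{Conclusion}

For controllable systems with no eigenvalue at $1$, we have described all possible sets of block lengths at which charge balance destroys controllability. The description gives the exact worst-case shortest block, which grows like $\pi\sqrt{n/3}$ when the state matrix is invertible. We have also determined the exact worst-case number of blocks, and shown that only the zero eigenvalue constrains the block length once a pause is allowed.

These results place no bound on the input amplitude, and they do not estimate the energy of the shortest transfers. It would be useful to know how this energy grows when the spectrum approaches a resonant polygon. The extremal systems for $\nu<d$ use several inputs, and the corresponding classification for a prescribed number $m\ge2$ of inputs is not addressed here.

\end{document}
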